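# THE SECANT METHOD DOES NOT HAVE MAXIMAL R-ORDER AMONG RATIONAL TWO-POINT ITERATIONS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study iterations for a simple zero of a smooth real function which, like the Secant method, use only the last two points and the function values there. We construct a rational iteration of this kind whose R-order is $138^{1/10}=1.6367\ldots>(1+\sqrt5)/2$ on a nonempty open set of starting pairs. If real roots and comparisons are also allowed, every nonterminating run started near the zero has this order. For each $m\ge2$, the order of $m$-point inverse interpolation is likewise exceeded by a rational iteration on an open set of starting values. In contrast, no rational two-point iteration has Q-order above $(1+\sqrt5)/2$, for almost every polynomial of degree at least two and almost every starting pair.

*2020 Mathematics Subject Classification.* 65H05, 65Y20, 41A25, 14P10.

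*Key words and phrases.* Secant method, iteration with memory, maximal order, R-order, Q-order, divided difference.

## 1. Introduction

Let $F$ be a smooth real function on an interval, and let $x^\star$ be a simple solution of the equation

$$F(x)=0. \tag{1.1}$$

The Secant method (**SM**) approximates $x^\star$ by

$$x_{n+1}=x_n-\delta F(x_{n-1},x_n)^{-1}F(x_n), \tag{1.2}$$

where the classical choice of $\delta F(x,y)$ is the divided difference $F[x,y]$.

Argyros, Cho and Khattri [1] study (1.2) in Banach spaces, with $\delta F$ any consistent approximation of $F'$. They note that $\delta F$ need not be Lipschitz continuous [1, Remark 2.7(3)], and they derive error bounds of order $(1+\sqrt5)/2$ [1, Lemma 2.3]. We ask whether the freedom in choosing $\delta F$ can raise this order without any further information about $F$.

If $e_n=x_n-x^\star$ is nonzero and tends to zero, the *R-order* and the *Q-order* of $\{x_n\}$ are, respectively,

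$$\liminf_{n\to\infty}\big|\log|e_n|\big|^{1/n}\qquad\text{and}\qquad\liminf_{n\to\infty}\frac{\log|e_{n+1}|}{\log|e_n|}$$

(see [4, 8]). We consider iterations subject to the following conditions:

- $(H_1)$ $x_{n+m}=\Phi\big(x_n,\dots,x_{n+m-1},F(x_n),\dots,F(x_{n+m-1})\big)$, so that each step needs one new value of $F$ and nothing else is stored;
- $(H_2)$ $\Phi$ depends neither on $n$ nor on $F$;
- $(H_3)$ $\Phi$ is a real rational function.

Inverse interpolation at $m$ points satisfies these conditions. When its error constant is nonzero, its order is the positive root $\tau_m$ of $\tau^m=1+\tau+\dots+\tau^{m-1}$ (Traub [12]). Here $\tau_2=(1+\sqrt5)/2$ is the order of the (**SM**), and $\tau_3=1.839\ldots$ is also the order of Potra's method [10].

These orders are usually regarded as the best possible for the information used. Rissanen [11] proved the optimality of the (**SM**) under smoothness restrictions on the algorithm. Woźniakowski [14] proved the maximality of interpolatory methods for an order defined by one-step estimates over all admissible positions of the previous points. Brent, Winograd and Wolfe [3] measured the order along the generated sequence and obtained the bound $2$ for unlimited memory. For iterations without memory, see Kung and Traub [7] and Colbrook [5].

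Along generated sequences, $(H_1)$ alone does not limit the memory, since an arbitrary $\Phi$ can hide the whole history in the digits of an iterate. This observation goes back to the early work on the problem (see [3, 13]). Condition $(H_3)$ excludes digit manipulation. To our knowledge, the cited results do not decide whether $\tau_m$ is maximal under $(H_1)$–$(H_3)$. We prove the following.

1. For every $m\ge2$, there is an iteration satisfying $(H_1)$–$(H_3)$ with R-order greater than $\tau_m$, for every $C^{m+1}$ function with a simple zero and a nonempty open set of starting values. For $m=2$ the R-order is $138^{1/10}$ (Theorem 2.6).
2. For $m=2$ and $F\in C^3$, adding real roots and comparisons gives this R-order, or finite termination, from all pairs of distinct points near $x^\star$ (Theorem 2.7).
3. For $m=2$, conditions $(H_1)$–$(H_3)$ force the Q-order to be at most $\tau_2$, for almost every polynomial of degree at least two and almost every starting pair (Theorem 3.2).

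The construction rests on the following idea. A secant step with residuals $u,v$ leaves a residual close to $\kappa uv$, where $\kappa$ is an unknown constant. We aim at a small nonzero residual, chosen so that the next pair of residuals determines an estimate of $\kappa$. A tangency condition makes the precision of this estimate double at each step, while the precision of the iterates grows only by the factor $\tau_2<2$. The surplus is periodically used to cancel most of the term $\kappa uv$.

## 2. Convergence analysis of the (SM) with a target

Write $a_n=F(x_n)$, and let $P_n$ be the polynomial of degree less than $m$ with $P_n(a_i)=x_i$ for $n\le i\le n+m-1$. Given a *target* function $D$, we consider the method (**TM**):

$$x_{n+m}=P_n\big(D(a_n,\dots,a_{n+m-1})\big)\qquad(n\ge1). \tag{2.1}$$

If $D$ is rational, then $(H_1)$–$(H_3)$ hold. The choice $D=0$ is inverse interpolation. For $m=2$, the (**TM**) is (1.2) with

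$$\delta F(x,y)=F[x,y]\,\frac{F(y)}{F(y)-D(F(x),F(y))}. \tag{2.2}$$

We begin with the scalar sequences that govern the method. The residuals will have sizes $t^{p_j}$, and the estimates of $\kappa$ will have errors $O(t^{\rho_j})$.

**Definition 2.1.** Let $m\ge2$. Take integers $N\ge1$, $M\ge N+m-1$, $\Lambda\ge2$ and $0<p_1<\dots<p_{M+m}$, and a real number $\rho_1>0$. For $1\le j\le M$, put

$$S_j=p_j+\dots+p_{j+m-1},\qquad c_j=\min\{p_j,\ p_{j+m}-p_{j+m-1}\},$$

$$\rho_{j+1}=\begin{cases}\min\{2\rho_j,c_j\}, & j\le N,\\ \min\{\rho_j,c_j\}-|p_{j+m}-S_j|-\Lambda, & j>N.\end{cases} \tag{2.3}$$

These data form a *schedule* if

- $(\mathcal A_1)$ $p_{M+i}=\Lambda p_i$ for $1\le i\le m$, and $\gcd(p_j,p_{j+1})=1$ for $1\le j\le M$;
- $(\mathcal A_2)$ $p_{j+m}<S_j$ for $1\le j\le N$;
- $(\mathcal A_3)$ $\rho_{M+1}>\Lambda\rho_1$.

All the $\rho_j$ are then positive. The reduced fractions $p_{j+1}/p_j$, $1\le j\le M$, have different denominators and so are distinct.

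**Lemma 2.2.** *For every $m\ge2$ there is a schedule with $\Lambda^{1/M}>\tau_m$. For $m=2$ there is one with $M=10$ and $\Lambda=138$.*

*Proof.* For $m=2$, take $N=9$, $M=10$, $\Lambda=138$ and the numbers in Table 1.

| $j$ | $p_j$ | $\rho_j$ | $j$ | $p_j$ | $\rho_j$ |
|---|---|---|---|---|---|
| 1 | 2233 | 230 | 7 | 44949 | 14720 |
| 2 | 4232 | 460 | 8 | 72760 | 29440 |
| 3 | 6459 | 920 | 9 | 117703 | 58880 |
| 4 | 10685 | 1840 | 10 | 190457 | 117697 |
| 5 | 17138 | 3680 | 11 | 308154 | 32154 |
| 6 | 27817 | 7360 | 12 | 584016 | |

TABLE 1. A schedule for $m=2$.

For $j\le9$ we have $p_{j+2}=p_j+p_{j+1}-6$ and $c_j=p_j-6$. Also $p_{11}=138p_1$ and $p_{12}=138p_2$, and Euclid's algorithm verifies the coprimality in $(\mathcal A_1)$. Finally,

$$\rho_{11}=117697-85405-138=32154>31740=138\rho_1,$$

and $\tau_2^{10}<123<138$.

For general $m$, put $\tau=\tau_m\in(1,2)$. For large $M$, let

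$$N=M-m,\qquad\Lambda=\lfloor\tau^M\rfloor+1,\qquad\rho_1=\tau^N/(2\Lambda).$$

We first replace the $p_j$ by the real numbers $l_j=\tau^j$ $(j\le M)$ and $l_{M+i}=\Lambda\tau^i$ $(i\le m)$, and omit the last term $\Lambda$ in (2.3).

For $j\le N$ we have $l_{j+m}=S_j$ and $c_j=\tau^j$. Since $\tau<2$, we have $2^N\ge2\Lambda$ for large $M$, and hence

$$\rho_{N+1}=\min\{2^N\rho_1,\,2^{N-1}\tau,\dots,\tau^N\}=\tau^N.$$

Since $|l_j-\tau^j|\le\tau^m$, the remaining $m$ steps reduce $\rho_j$ by an amount bounded independently of $M$. Thus $\rho_{M+1}>\tau^N/2=\Lambda\rho_1$ for large $M$.

Fix such an $M$, and decrease $\tau$ slightly in the definition of the $l_j$ only. The last inequality persists, and now $l_{j+m}<S_j$ for $j\le N$. By the prime number theorem there are primes $p_j$, $j\le M$, with $p_j/X\to l_j$ as $X\to\infty$. Put $p_{M+i}=\Lambda p_i$ and replace $\rho_1$ by $X\rho_1$. The omitted term $\Lambda$ is $o(X)$, so $(\mathcal A_2)$ and $(\mathcal A_3)$ hold for large $X$ by homogeneity and continuity. Condition $(\mathcal A_1)$ holds because the primes are distinct and exceed $\Lambda$. □

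Until Theorem 2.6, $F$ is of class $C^{m+1}$ on a compact interval $I$, with $F'\ne0$ on $I$ and with $x^\star$ in the interior of $I$. We put

$$g=F^{-1},\qquad\kappa=(-1)^{m+1}\frac{g^{(m)}(0)}{m!\,g'(0)}.$$

**Lemma 2.3.** *Let $a_1,\dots,a_m$ be distinct, and let $h=\max\{|a_1|,\dots,|a_m|,|D|\}$ be sufficiently small. Then $P_1(D)$ lies in the interior of $I$, and*

$$F(P_1(D))=D+\big(\kappa+O(h)\big)\prod_{i=1}^m(a_i-D). \tag{2.4}$$

*The estimate is uniform for functions sufficiently close to $F$ in $C^{m+1}(I)$.*

*Proof.* The interpolation error formula gives

$$P_1(D)-g(D)=(-1)^{m+1}g[a_1,\dots,a_m,D]\prod_{i=1}^m(a_i-D).$$

The divided difference equals $g^{(m)}(0)/m!+O(h)$. Between $g(D)$ and $P_1(D)$ we have $F'=1/g'(0)+O(h)$. Now apply the mean value theorem. □

Next we construct the target, which will not depend on $F$. Fix a schedule from Lemma 2.2, using Table 1 if $m=2$. Put $s_1=s_{M+1}=-1$ and $s_i=1$ for all other $i$. These signs will be used in Theorem 2.7.

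For $1\le j\le M+1$, a *$j$-th window* is a real $m$-tuple, written $(a_j,\dots,a_{j+m-1})$, with $s_ia_i>0$. For such a window put

$$t_i=(s_ia_i)^{1/p_i},\qquad\eta_i=t_i/t_j-1,\qquad\eta=(\eta_{j+1},\dots,\eta_{j+m-2}).$$

The vector $\eta$ is empty when $m=2$. Let $k$ be a further real variable. A *$j$-unit* is a convergent real power series in $(t_j,\,t_jk,\,\eta)$ with nonzero constant term.

We define functions $V_1,\dots,V_{M+1}$ of the form

$$V_j(t_j,\dots,t_{j+m-2};k)=s_{j+m-1}t_\iota^{\,q}+k\,t_j^{\,q+\sigma}G_j,\qquad q=p_{j+m-1}. \tag{2.5}$$

Here $G_j$ is a $j$-unit, and the integers $\sigma\ge1$ and $\iota\in[j,j+m-2]$ depend on $j$, with $\iota=j$ for $j\le N+1$. The relation $a_{j+m-1}=V_j$ will mean that the window carries the estimate $k$. We start with

$$V_1=t_1^{p_m}+k\,t_1^{p_m+1}.$$

Suppose that $j\le N$ and $V_j$ is defined. The equation $a_{j+m-1}=V_j$ reads

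$$t_{j+m-1}=t_j\big(1+s_{j+m-1}k\,t_j^{\sigma}G_j\big)^{1/q}.$$

Substituting $t_j=t_{j+1}(1+\xi)$ turns it into

$$t_{j+m-1}/t_{j+1}=(1+\xi)(1+t_{j+1}k\,H),$$

where $H$ is analytic near the origin in $\xi$ and the variables of a $(j+1)$-unit. By the implicit function theorem there is a unique small solution $\xi$, and it is analytic in those variables. Thus the equation is locally equivalent to

$$t_j=T_j(t_{j+1},\dots,t_{j+m-1};k),$$

where $T_j/t_{j+1}$ is a $(j+1)$-unit. We set

$$V_{j+1}=s_{j+m}t_{j+1}^{p_{j+m}}+s_j\,a_{j+1}\cdots a_{j+m-1}\int_0^kT_j(t_{j+1},\dots,t_{j+m-1};k')^{p_j}\,dk'. \tag{2.6}$$

The second term is $k\,t_{j+1}^{S_j}$ times a $(j+1)$-unit. By $(\mathcal A_2)$, the function $V_{j+1}$ has the form (2.5), with $\sigma=S_j-p_{j+m}$.

For $N<j\le M$, we set

$$V_{j+1}=s_{j+m}t_\iota^{p_{j+m}}+k\,t_\iota^{p_{j+m}+\Lambda},\qquad\iota=\min\{j+m-1,\,M+1\}. \tag{2.7}$$

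This also has the form (2.5). By $(\mathcal A_1)$, the function $V_{M+1}$ is $V_1$ with $t_1$ replaced by $t_{M+1}^\Lambda$.

To read the estimate from a $j$-th window, put

$$w=\frac{a_{j+m-1}-s_{j+m-1}t_\iota^{\,q}}{t_j^{\,q+\sigma-1}},$$

with $q,\sigma,\iota$ as in (2.5). Let $\mathcal W_j$ be the set of $j$-th windows satisfying

$$t_j<\bar t,\qquad|w|\le t_j^{1/3},\qquad|\eta_i|\le t_j^{1/3}\quad(j<i<j+m-1).$$

The small constant $\bar t>0$ depends only on the schedule. On $\mathcal W_j$, every $t_i$ of the window, including the last, equals $t_j(1+O(t_j^{1/3}))$.

With $y=t_jk$, the equation $a_{j+m-1}=V_j$ becomes $w=y\,G_j(t_j,y,\eta)$. It has a unique small solution $y$, which is analytic in $(t_j,w,\eta)$ and satisfies $|y|\asymp|w|$. Define

$$k_j=y/t_j,\qquad\Pi_j=a_j\cdots a_{j+m-1},$$

and, for $1\le j\le M$,

$$D_j=V_{j+1}(t_{j+1},\dots,t_{j+m-1};k_j)-k_j\Pi_j\qquad\text{on }\mathcal W_j. \tag{2.8}$$

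For $j\le N$, local uniqueness gives $t_j=T_j(t_{j+1},\dots,t_{j+m-1};k_j)$. Hence (2.6) yields the tangency condition

$$\partial_kV_{j+1}(t_{j+1},\dots,t_{j+m-1};k_j)=\Pi_j\qquad\text{on }\mathcal W_j\quad(j\le N). \tag{2.9}$$

A single rational function can replace all the $D_j$.

**Lemma 2.4.** *Let $L=(m+1)p_{M+m}$. There is a real rational function $D$ of $m$ variables, defined whenever they are real and nonzero, such that*

$$D=D_j+O(t_j^L)\quad\text{on }\mathcal W_j\text{ as }t_j\to0\qquad(1\le j\le M).$$

*Proof.* Call a function on $\mathcal W_j$ *approximable* if, for every $n$, it differs by $O(t_j^n)$ from some Laurent polynomial in the entries of the window. Laurent polynomials grow at most like a power of $1/t_j$ on $\mathcal W_j$, so the approximable functions form a ring. A convergent power series evaluated at approximable arguments of size $O(t_j^{1/3})$ is approximable, by truncation.

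Put $b_i=s_ia_i$, and choose integers $\alpha,\beta$ with $\alpha p_j+\beta p_{j+1}=1$. Then

$$J=b_{j+1}^{p_j}b_j^{-p_{j+1}}=1+O(t_j^{1/3}),\qquad t_j=b_j^{\alpha}\,b_{j+1}^{\beta}\,J^{-\beta/p_j}.$$

The binomial series shows that $t_j^{\pm1}$ is approximable. So is $t_i^{\pm1}=t_j^{\pm1}(b_it_j^{-p_i})^{\pm1/p_i}$ for each index $i$ of the window. It follows in turn that $\eta$, $w$, $k_j$ and $D_j$ are approximable. Choose a Laurent polynomial $R_j$ with $R_j=D_j+O(t_j^L)$ on $\mathcal W_j$.

Let $u,v$ denote the first two of the $m$ variables, and put

$$h_j=\frac{4u^{2p_{j+1}}v^{2p_j}}{(u^{2p_{j+1}}+v^{2p_j})^2}.$$

On $\mathcal W_j$ we have $h_j=1+O(t_j^{1/3})$. On $\mathcal W_i$, where $i\le M$ and $i\ne j$, we have $h_j=O(t_i)$, because $p_ip_{j+1}\ne p_{i+1}p_j$. Therefore $(1-(1-h_j)^n)^n$ is $1+O(t_j^{n/3})$ on $\mathcal W_j$ and $O(t_i^n)$ on $\mathcal W_i$. For sufficiently large $n$, the function

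$$D=\sum_{j=1}^M\big(1-(1-h_j)^n\big)^nR_j$$

has the required properties. □

**Definition 2.5.** Let $t^\star>0$. A tuple $(x_1,\dots,x_m)$ of interior points of $I$ belongs to the class $\mathcal C(F,t^\star)$ if its residuals form a first window and

$$t_1<t^\star,\qquad|\eta_i|<t_1^{1/2}\ \ (1<i<m),\qquad\big|a_m-t_1^{p_m}-\kappa t_1^{p_m+1}\big|<t_1^{p_m+1+\rho_1}.$$

The function $F$ maps $I$ homeomorphically onto a neighborhood of $0$. Hence this class is open and nonempty, and it contains tuples arbitrarily close to $(x^\star,\dots,x^\star)$.

We can now state the main convergence theorem.

**Theorem 2.6.** *Let $m\ge2$, and let $D$ be the rational function of Lemma 2.4. Let $F\in C^{m+1}(I)$ have nonvanishing derivative and an interior zero $x^\star$. Then there is $t^\star>0$ such that, for all $(x_1,\dots,x_m)\in\mathcal C(F,t^\star)$, the* (**TM**) *is well defined and converges to $x^\star$, and*

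$$\lim_{n\to\infty}\big|\log|x_n-x^\star|\big|^{1/n}=\Lambda^{1/M}>\tau_m. \tag{2.10}$$

*For $m=2$ the limit is $138^{1/10}=1.6367\ldots$. For each such starting tuple, the conclusion persists under sufficiently small perturbations of $F$ in $C^{m+1}(I)$.*

*Proof.* Put $t=t_1$. The implied constants below do not depend on the starting tuple. We show by induction on $j=1,\dots,M+1$ that $(a_j,\dots,a_{j+m-1})\in\mathcal W_j$ and

$$t_i=t\big(1+O(t^{1/2})\big)\ \ (j\le i\le j+m-1),\qquad k_j=\kappa+O(t^{\rho_j}). \tag{2.11}$$

For $j=1$ this follows from Definition 2.5.

Assume it for some $j\le M$, and write $V(k)=V_{j+1}(t_{j+1},\dots,t_{j+m-1};k)$. The residuals in the window are nonzero and have different orders of magnitude, so the next step is defined. By (2.8) and Lemma 2.4, the target is $O(t^{p_{j+m}}+t^{S_j})$. Hence $D/a_i=O(t^{c_j})$ for every residual in the window. Since $L\ge S_j+c_j$, Lemma 2.3 gives

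$$a_{j+m}=V(k_j)+(\kappa-k_j)\Pi_j+O(t^{S_j+c_j}),\qquad|\Pi_j|\asymp t^{S_j}. \tag{2.12}$$

Suppose first that $j\le N$. For $|k-\kappa|\le1$, formula (2.6) gives $|V'(k)|\asymp t^{S_j}$ and $V''(k)=O(t^{S_j})$. By (2.9), the first two terms on the right of (2.12) form the linear Taylor polynomial of $V$ at $k_j$, evaluated at $\kappa$. Therefore

$$a_{j+m}=V(\kappa)+O\big(t^{S_j+2\rho_j}+t^{S_j+c_j}\big)=V(\kappa)+O\big(t^{S_j+\rho_{j+1}}\big).$$

Suppose next that $j>N$. Then $V$ is affine, with slope comparable to $t^{p_{j+m}+\Lambda}$. From (2.12) and (2.3),

$$a_{j+m}=V(\kappa)+O\big(t^{p_{j+m}+\Lambda+\rho_j}+t^{S_j+\min\{\rho_j,c_j\}}\big)=V(\kappa)+O\big(t^{p_{j+m}+\Lambda+\rho_{j+1}}\big).$$

In both cases the equation $V(k)=a_{j+m}$ has a solution $k=\kappa+O(t^{\rho_{j+1}})$. By (2.5), $a_{j+m}$ has the sign $s_{j+m}$, and

$$t_{j+m}=t_\iota\big(1+O(t^{\sigma})\big), \tag{2.13}$$

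where $\iota$ and $\sigma$ belong to $V_{j+1}$. The new window has $w=O(t)$ and $\eta=O(t^{1/2})$, so it lies in $\mathcal W_{j+1}$. By uniqueness, $k=k_{j+1}$. This proves (2.11) for $j+1$.

The $(M+1)$-th window is also a first window, with parameters $t_i'=t_{M+i}^\Lambda$ and estimate $k_1'=k_{M+1}$. For $2\le i\le m$, the residual $a_{M+i}$ is produced at step $j=M+i-m>N$, where $\iota=M+1$ and $\sigma=\Lambda$. Thus (2.11) and (2.13) give

$$t_1'=t^\Lambda\big(1+O(t^{1/2})\big),\qquad t_i'/t_1'=1+O(t_1'),\qquad k_1'-\kappa=O\big((t_1')^{\rho_{M+1}/\Lambda}\big).$$

By $(\mathcal A_3)$, if $t^\star$ is small enough, then $(x_{M+1},\dots,x_{M+m})\in\mathcal C(F,t^\star)$ and $t_1'<t/2$. The argument therefore repeats indefinitely.

If $\lambda_i$ is the value of $\log(1/t_1)$ after $i$ cycles, then $\lambda_{i+1}=\Lambda\lambda_i+o(1)$ and $\lambda_i\to\infty$. Hence $\lambda_i^{1/i}\to\Lambda$. Together with (2.11) and $|x_n-x^\star|\asymp|a_n|$, this proves (2.10).

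Finally, the constants in Lemma 2.3 are locally uniform in $F$, the number $\kappa$ depends continuously on $F$, and the inequalities in Definition 2.5 are strict. This gives the last assertion. □

For $m=2$ we can remove the restriction to the class $\mathcal C(F,t^\star)$. Fix $\varepsilon>0$. For nonzero residuals $u,v$, put

$$t=|v|^{1/p_1},\qquad k=\frac{4(4v-u)}{33u^2},$$

and define $D_\varepsilon(u,v)$ by the first applicable rule:

- $(R_0)$ $D_\varepsilon=0$ if $\max\{|u|,|v|\}\ge\varepsilon$;
- $(R_1)$ $D_\varepsilon=D(u,v)$ if $(u,v)\in\mathcal W_1\cup\dots\cup\mathcal W_{10}$;
- $(R_2)$ $D_\varepsilon=t^{p_2}+kt^{p_2+1}$ if $v<0$, $0.2<|v/u|<0.3$ and $|k|\le t^{-1/2}$;
- $(R_3)$ $D_\varepsilon=-|v|/4$ if $0.3<|v/u|<0.4$;
- $(R_4)$ $D_\varepsilon=-|v|/3$ if $0.4<|v/u|<0.6$;
- $(R_5)$ $D_\varepsilon=-|v|/2$ otherwise.

The iteration stops if a residual vanishes. It satisfies $(H_1)$ and $(H_2)$, and each step takes a bounded number of arithmetic operations, real roots and comparisons.

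**Theorem 2.7.** *Let $F$ be of class $C^3$ on a compact interval $I$. Suppose that its only zero $x^\star$ is simple and interior. Then the* (**TM**) *with target $D_\varepsilon$ either terminates at $x^\star$ or converges to $x^\star$ with R-order $138^{1/10}$ in each of the following cases:*

(a) *$\varepsilon>0$ is arbitrary, and $x_1\ne x_2$ are sufficiently close to $x^\star$;*

(b) *$\varepsilon\le\varepsilon_0$, where $\varepsilon_0>0$ depends only on $F$, and the classical* (**SM**) *started at $x_1\ne x_2$ is well defined, remains in $I$ and converges to $x^\star$.*

*Proof.* Small residuals occur only near $x^\star$, and $(R_0)$ is the classical (**SM**). In both cases it is therefore enough to start from distinct nonzero residuals $u,v$ of modulus less than $\min\{\varepsilon,\varepsilon_0\}$, with $\varepsilon_0$ small. Let $z$ be the next residual. Below, $o(1)$ is uniform as $\max\{|u|,|v|\}\to0$.

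Lemma 2.3 gives the following estimates.

- Under $(R_3)$–$(R_5)$, we have $z=D_\varepsilon(1+o(1))$.
- Under $(R_2)$, we have $z=t^{p_2}+kt^{p_2+1}+O(t^{2p_1})$. Since $2p_1>p_2+1$, this gives $(v,z)\in\mathcal W_1$.
- On $\mathcal W_j$ we have $k_j=O(t_j^{-2/3})$, so that under $(R_1)$,

$$z=s_{j+2}t_{j+1}^{p_{j+2}}\big(1+o(1)\big)+O\big(t_j^{S_j-2/3}\big)=o(|v|). \tag{2.14}$$

In all cases $|z|\le2|v|/3$. Thus the iteration is well defined and terminates at or converges to $x^\star$. Assume that it does not terminate.

Suppose that $(R_5)$ is used at some step and produces the residual $b_1<0$. Since $v/u=o(1)$ on every $\mathcal W_j$, the next two rules are $(R_4)$ and $(R_3)$. They produce $b_2=b_1/3+O(b_1^2)$ and

$$b_3=\frac{b_2}{4}+\big(\kappa+O(|b_2|)\big)\Big(b_1-\frac{b_2}4\Big)\frac{3b_2}{4}=\frac{b_2}{4}+\frac{33}{16}\kappa b_2^2+O(|b_2|^3).$$

For the pair $(b_2,b_3)$ we thus have $k=\kappa+O(|b_3|)$. Rule $(R_2)$ applies and produces

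$$b_4=t^{p_2}+\kappa t^{p_2+1}+O(t^{2p_1}),\qquad b_3=-t^{p_1}.$$

Since $2p_1=4466>4463=p_2+1+\rho_1$, the corresponding points belong to $\mathcal C(F,t^\star)$, with $F$ restricted to a small interval about $x^\star$. By the proof of Theorem 2.6, only $(R_1)$ is used from then on, and (2.10) holds.

Suppose now that $(R_5)$ is never used. Then $(R_4)$ is followed by $(R_3)$, $(R_3)$ by $(R_2)$, and both $(R_2)$ and $(R_1)$ by $(R_1)$. So eventually every pair of consecutive residuals lies in some $\mathcal W_j$.

On $\mathcal W_j$ we have $\log|v|/\log|u|=p_{j+1}/p_j+o(1)$, and these ten ratios are distinct. For $j\le9$, (2.14) and $(\mathcal A_2)$ show that $\mathcal W_j$ can only be followed by $\mathcal W_{j+1}$. On $\mathcal W_{10}$ the second entry is negative, and among $\mathcal W_1,\dots,\mathcal W_{10}$ only $\mathcal W_1$ has a negative first entry. The pairs therefore run through the ten sets cyclically. Hence

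$$\frac{\log|a_{n+10}|}{\log|a_n|}\longrightarrow\prod_{j=1}^{10}\frac{p_{j+1}}{p_j}=138,$$

which again gives (2.10). □

**Remark 2.8.** (1) By Theorem 2.7(b), semilocal criteria for the classical (**SM**), such as those in [1], carry over to the faster method. This requires that $F$ be as in that theorem, that the criterion keep the iterates in $I$, and that $\varepsilon\le\varepsilon_0$.

(2) Along the sequences of Theorem 2.6 with $m=2$, we have $D/a_{j+1}=O(t^{p_j-6})$. So the approximation (2.2) satisfies

$$\delta F(x,y)=F[x,y]+O\big(|x-y|^{1-6/2233}\big)$$

at consecutive iterates. This is a Hölder version of the consistency condition in [1], which has exponent $1$.

## 3. Optimality of the Q-order of the (SM)

The method above improves substantially on a secant step only once in each cycle. We now show that, for almost all data, no rational two-point iteration can do so at every step.

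Fix a real rational function $\Phi$ of four variables and an integer $d\ge2$. For $\theta=(r,\theta_1,\dots,\theta_d)$ with $\theta_1\ne0$, put

$$F_\theta(x)=\sum_{i=1}^d\theta_i(x-r)^i,$$

$$Z(\theta,u,v)=\Phi\big(r+u,\,r+v,\,F_\theta(r+u),\,F_\theta(r+v)\big)-r.$$

Then $e_{n+1}=Z(\theta,e_{n-1},e_n)$. We regard $Z$ as defined where the denominator of $\Phi$ is nonzero.

We use three standard facts (see [2, 6], and [9] for the third).

- A semialgebraic set with empty interior has measure zero.
- A semialgebraic family of nonempty sets has a semialgebraic selection.
- Let $f$ be semialgebraic on $B\times(0,1)$, where $B$ is an open ball. After passing to a smaller ball, there is an integer $n\ge1$ such that, for small $s>0$, the function $f(\theta,s^n)$ is either identically zero or of the form $s^eU(\theta,s)$. Here $e\in\mathbb Z$, and $U$ is analytic and nonzero up to and across $s=0$. This is Puiseux's theorem with parameters.

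**Lemma 3.1.** *For almost every $\theta$ there is $c>0$ such that*

$$|Z|+|u\,Z_u|\ge c\,|uv| \tag{3.1}$$

*whenever $0<|u|,|v|<c$ and $Z$ is defined.*

*Proof.* Put $x=r+u$ and $y=r+v$. The polynomials $F_\theta(\xi)+h(\xi-x)(\xi-y)$ all have the same values at $x$ and $y$. For small $h$ they can be written as $F_{\theta(h)}$, with zero $r(h)$. Here $r'(0)=-uv/\theta_1$, and $\theta'(0)$ is bounded for $|u|,|v|\le1$, locally uniformly in $\theta$. The quantity

$$Z\big(\theta(h),\,x-r(h),\,y-r(h)\big)+r(h)$$

does not depend on $h$. Differentiating it at $h=0$ gives

$$|uv|\le C\big(|\nabla_\theta Z|+|v|\,|uZ_u|+|u|\,|vZ_v|\big). \tag{3.2}$$

The set of $\theta$ for which the lemma fails is semialgebraic. Suppose that it contains a ball $B$. Then there are semialgebraic functions $u(\theta,t)$ and $v(\theta,t)$ on $B\times(0,1)$, at whose values $Z$ is defined, with

$$0<|u|,|v|<t,\qquad|Z|+|uZ_u|<t\,|uv|. \tag{3.3}$$

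Apply Puiseux's theorem to $u$, $v$ and $z=Z(\theta,u,v)$, with a common substitution $t=s^n$. We have $v=s^eU$ with $e\ge1$. After shrinking the domain and taking $s|U|^{1/e}$ as the new variable $s$, we may assume that $v=\pm s^e$. The functions $u$ and $z$ keep their form, so

$$|s\,\partial_su|+|\nabla_\theta u|=O(|u|),\qquad|s\,\partial_sz|+|\nabla_\theta z|=O(|z|).$$

The chain rule gives

$$s\,\partial_sz=Z_u\,s\,\partial_su+e\,vZ_v,\qquad\nabla_\theta z=\nabla_\theta Z+Z_u\nabla_\theta u.$$

By (3.3), the quantities $|uZ_u|$, $|vZ_v|$ and $|\nabla_\theta Z|$ are therefore all $o(|uv|)$ as $s\to0$. This contradicts (3.2). □

**Theorem 3.2.** *Let an iteration satisfy $(H_1)$–$(H_3)$ with $m=2$, and let $d\ge2$. For almost every real polynomial $F$ of degree $d$ and almost every starting pair in $\mathbb R^2$, the following holds. If the sequence is well defined and converges to a zero of $F$, then $e_n\ne0$ for all $n$ and*

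$$\limsup_{n\to\infty}\frac{|e_{n+1}|}{|e_{n-1}e_n|}>0. \tag{3.4}$$

*In particular, its Q-order is at most $(1+\sqrt5)/2$.*

*Proof.* The smooth map $\theta\mapsto F_\theta$, between spaces of dimension $d+1$, sends null sets to null sets. Hence, for almost every $F$, every real zero is simple and satisfies (3.1). Fix such a zero, take $c<1/3$, and put $T(u,v)=(v,Z(u,v))$.

Suppose first that $Z_u\equiv0$. Then $Z$ is a rational function of $v$ alone, and it is not identically zero by (3.1). So the starting pairs for which some $e_n$ vanishes lie on countably many lines. For the other pairs, (3.1) gives (3.4).

Suppose now that $Z_u\not\equiv0$. Then $T$ is a local diffeomorphism off an algebraic curve, so preimages of null sets under $T$ are null. In particular, almost no orbit meets a coordinate axis.

On $Q=\{0<|u|,|v|<c\}$ consider the finite measure

$$d\nu=\frac{du\,dv}{|uv|\,\log^3(1/|uv|)}.$$

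For $A\ge2/c$, let $G$ be the set of points of $Q$ where $Z$ is defined and nonzero and $H:=|uv/Z|\ge A$. On $G$, (3.1) gives $|uZ_u|\ge c|uv|/2$, and we also have

$$\log\frac1{|vZ|}\le(2+\log H)\log\frac1{|uv|}.$$

The Jacobian of $T$ with respect to $\nu$ therefore satisfies

$$J=\Big|\frac{uZ_u}{Z}\Big|\left(\frac{\log|uv|}{\log|vZ|}\right)^3\ge\frac{cH}{2(2+\log H)^3}.$$

Since $Z_u\ne0$ on $G$, the map $T$ is at most $b$-to-one there, where $b$ is the degree of $Z$ in $u$. Choose $A$ so large that $J\ge2b$ on $G$.

Let $E$ be the set of points whose entire forward orbit lies in $G$. Then $T(E)\subseteq E$, and the change of variables formula gives

$$2b\,\nu(E)\le\int_EJ\,d\nu\le b\,\nu(E).$$

Thus $E$ is null. An orbit that converges to the origin, avoids the axes and violates (3.4) eventually enters $E$. The starting pairs of such orbits therefore form a null set.

Finally, if the Q-order exceeds $\tau_2$, then eventually $|e_{n+1}|\le|e_n|^p$ for some $p>\tau_2$. This implies

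$$\frac{|e_{n+1}|}{|e_{n-1}e_n|}\le|e_{n-1}|^{p^2-p-1}\longrightarrow0,$$

contrary to (3.4). □

**Remark 3.3.** The absence of a Lipschitz condition on $\delta F$ is essential in Section 2, in agreement with [11]. Suppose that a rational $\Phi$ has the form (1.2), with $\delta F$ Lipschitz continuous near $(x^\star,x^\star)$ and $\delta F(x^\star,x^\star)=F'(x^\star)$. Then $Z=v\,\psi(u,v)$, where $\psi$ is Lipschitz and $\psi(0,0)=0$. Hence $vZ_v=Z+O(v^2)$, and $e_n/e_{n-1}\to0$ along every nonterminating sequence converging to $x^\star$.

For almost every polynomial of degree $d\ge2$, Lemma 3.1 with the two points interchanged gives $|Z|+|vZ_v|\ge c|uv|$. It follows that $|e_{n+1}|\asymp|e_{n-1}e_n|$, so the R-order is exactly $\tau_2$.

## 4. Examples

**Example 4.1.** (**Secant method case**) Let $m=2$ and use Table 1. Here $\kappa=F''(x^\star)/(2F'(x^\star)^2)$, and the first two functions (2.5) are

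$$V_1=t_1^{4232}+k\,t_1^{4233},\qquad V_2=t_2^{6459}-t_2^{6465}\Big(k-\frac{2233}{8464}\,k^2t_2+\cdots\Big).$$

Each of the first nine steps of a cycle gives up a factor $t^6$ compared with a classical step. In return, the error bound for the estimate of $\kappa$ falls from $t^{230}$ to $O(t^{117697})$. At the tenth step, a classical step would give a residual of order $t^{498611}$ if $\kappa\ne0$, whereas the (**TM**) gives $t^{584016}$. Ten steps thus multiply the number of correct digits asymptotically by $138$, against $\tau_2^{10}=122.99\ldots$ for the classical (**SM**).

**Example 4.2.** (**No memory**) If $(H_2)$ is relaxed to allow a prescribed dependence on $n$, the same mechanism gives R-order greater than one with $m=1$. Let $h_{i+1}=h_i^{3/2}$, with $h_0>0$ small, and consider

$$x_{n+1}=x_n-\gamma_nF(x_n)^2,$$

$$\gamma_{3i}=\frac1{2h_i},\qquad\gamma_{3i+1}=\frac1{h_i},\qquad\gamma_{3i+2}=\frac4{h_i}-\frac{16h_{i+1}}{h_i^2}.$$

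Let $F\in C^2$ have a simple zero $x^\star$, and put $w_n=F'(x^\star)^2e_n$. Then $w_{n+1}=w_n-\gamma_nw_n^2(1+O(w_n))$. If $w_{3i}=h_i(1+\xi)$ with $|\xi|\le h_i^{1/4}$, we obtain successively

$$w_{3i+1}=\frac{h_i}2\big(1-\xi^2+O(h_i)\big),\qquad w_{3i+2}=\frac{h_i}4\big(1+O(h_i)\big),$$

$$w_{3i+3}=h_{i+1}\big(1+O(h_{i+1}^{1/3})\big).$$

The assumption therefore reproduces itself. If $h_0$ is sufficiently small and $|w_0/h_0-1|\le h_0^{1/4}$, the R-order is $(3/2)^{1/3}=1.144\ldots$. The sequence $\{h_i\}$ plays the part of the parameter $t$, which the (**TM**) reads from its own residuals.

## 5. Conclusions

For smooth real scalar equations, the optimality of the (**SM**) among rational two-point iterations depends on the notion of order. Its Q-order cannot be exceeded for almost all polynomial data. Its R-order is exceeded on an open set of starting values, and the same holds for $m$-point inverse interpolation for every $m\ge2$. With real roots and comparisons, the two-point improvement holds for every nonterminating run started near the zero.

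The construction has very high degree and is not proposed for computation. We have not determined the largest R-order attainable under $(H_1)$–$(H_3)$. For $m=2$, with the order required to persist under small perturbations of $F$ as in [3], it lies between $138^{1/10}$ and $2$. The corresponding questions for operator equations also remain open.
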